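# Topology Identification of Heterogeneous Networks with Unknown Node Dynamics: Kernel Conditions and a Generic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the weighted graph of a network of linear systems is determined by input/output data. Van Waarde, Tesi and Camlibel gave an exact condition for networks in which all node dynamics are known and all node outputs are measured. We allow an arbitrary set of nodes to have unknown dynamics of unknown order. The graph and the dynamics can then be recovered only up to self-loops, node labels and local coordinates. First, under full measurement, we give a necessary and sufficient condition for MIMO networks whose unknown nodes are left invertible. Secondly, we drop full measurement for networks of $N$ SISO nodes with $m\ge4$ independent inputs and $p\ge4$ independent outputs. If $mp$ exceeds the number of unknown nodes, then almost every network with node orders above $N^2/2$ is globally identifiable. This threshold is exact when inputs and outputs are attached to individual nodes, and also for almost all input and output matrices.

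## 1. Introduction

The behavior of a dynamical network depends both on the dynamics of its nodes and on the graph that couples them. Topology identification aims to recover the graph from measurements. In many applications, however, a node cannot be isolated and modeled in advance, and only a few nodes carry a sensor or an actuator.

The work closest to ours is that of van Waarde, Tesi and Camlibel [1]. Their main identifiability result [1, Thm. 2] is a constant kernel condition for heterogeneous networks with known node dynamics and an output matrix of full column rank. They also prove that homogeneous single-input single-output (SISO) networks require full measurement or full excitation. Zhou [2] and Zhou and Yin [3] give rank conditions for more general subsystem models. In those papers the subsystems are again given, apart from finitely many parameters. The set of networks consistent with partial state measurements is studied in [4].

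A different line of research places unknown transfer functions on the edges. Prior structural information is then indispensable [5,6], and the endpoints of an edge must be excited or measured for that edge to be identified [7]. In that setting, generic local identifiability need not imply generic global identifiability [8]. Conditions for diffusively coupled networks with partial instrumentation are given in [9].

The goal of this paper is to remove both hypotheses of [1, Thm. 2], while keeping its network model and using no prior information on the graph. Identifiability is understood up to the unavoidable transformations of Definition 1. There are two main contributions.

1. For an output matrix of full column rank, we characterize identifiability when any set of left invertible nodes has unknown dynamics. If this set is empty, the result is [1, Thm. 2]. For a class of SISO nodes and generic weights, the condition becomes a connectivity property of the graph, which two excited nodes can already satisfy.
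2. For SISO nodes and arbitrary input and output matrices of ranks $m,p\ge4$, we prove that almost every network with node orders above $N^2/2$ is identifiable if $mp$ exceeds the number of unknown nodes. For selection matrices, and for almost all input and output matrices, the inequality is also necessary. In this class of networks, about $\sqrt N$ actuators and $\sqrt N$ sensors therefore suffice even if no node model is available.

Section 2 formulates the problem. Section 3 treats full measurement, and Section 4 treats partial excitation and measurement. Section 5 contains the conclusions.

### Notation

We write $\otimes$ for the Kronecker product, $\oplus$ for the direct sum, $\operatorname{col}$ for vertical concatenation and $e_k$ for the $k$-th unit vector. Ranks and kernels of rational matrices are taken over the rational functions. As in [1], $\operatorname{cker}A(z)$ is the space of real vectors annihilated by $A(z)$.

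A tuple of complex numbers is *generic* over a countable field $\mathbb F\subset\mathbb C$ if its entries are algebraically independent over $\mathbb F$. Almost every real tuple is generic. We use three standard facts; see [10, Ch. VIII].

- **(F1)** A rational identity over $\mathbb F$ that holds at a generic point holds identically. Rational functions are algebraically independent if and only if their gradients are linearly independent.
- **(F2)** If $(\theta_1,\dots,\theta_r)$ is generic, there are derivations $\partial_1,\dots,\partial_r$ of $\mathbb C$ that vanish on $\mathbb F$ and satisfy $\partial_i\theta_i=1$ and $\partial_i\theta_j=0$ for $i\ne j$.
- **(F3)** A number fixed by every automorphism of $\mathbb C$ over $\mathbb F$ belongs to $\mathbb F$.

## 2. Problem formulation

We use the model of [1] in transfer matrix form. Node $i\in\mathcal V=\{1,\dots,N\}$ has a real, strictly proper $p_i\times m_i$ transfer matrix $G_i(z)$, with input $v_i$ and output $w_i$. With $G=\bigoplus_iG_i$, the network is
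$$
w=Gv,\qquad v=Qw+Ru,\qquad y=Sw, \tag{1}
$$
where $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $Q,R,S$ are real matrices. The topology is the weighted graph that has an edge from $j$ to $i$ whenever the block $Q_{ij}$ is nonzero. The transfer matrices from $u$ to $w$ and to $y$ are
$$
H=(I-GQ)^{-1}GR,\qquad F=SH.
$$

The matrices $R,S$ and the dimensions $m_i,p_i$ are known. The dynamics of the nodes in a given set $\mathcal U\subseteq\mathcal V$ are unknown. A *candidate* is any pair $(\bar G,\bar Q)$ of the same form as $(G,Q)$ with $\bar G_i=G_i$ for $i\notin\mathcal U$. No bound is placed on its order. A candidate is *indistinguishable* from (1) if its transfer matrix $\bar F$ equals $F$.

Some candidates merely describe the same network in other variables. For instance, a self-loop can be absorbed into an unknown node.

**Definition 1.** Consider a change of variables
$$
\bar v_{\sigma(i)}=L_iv_i+K_iw_i,\qquad \bar w_{\sigma(i)}=M_iw_i,
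$$
where $\sigma$ is a permutation of $\mathcal V$, the matrices are real, and $L_i,M_i$ are invertible. For $i\notin\mathcal U$ we require $\sigma(i)=i$, $K_i=0$, $L_i=d_iI$ and $M_i=d_iI$ for a scalar $d_i$. Write this change as $\bar v=Lv+Kw$, $\bar w=Mw$. A candidate is *equivalent* to (1) if some such change satisfies
$$
\bar G(L+KG)=MG,\quad \bar QM=LQ+K,\quad LR=R,\quad SM=S. \tag{2}
$$

Substitution in (1) shows that equivalent candidates are indistinguishable, so no experiment can exclude them. They satisfy $\bar Q_{\sigma(i)\sigma(j)}=L_iQ_{ij}M_j^{-1}$ for $i\neq j$. Hence they have the same graph, apart from labels and self-loops.

**Definition 2.** The network (1) is *identifiable* if every indistinguishable candidate is equivalent to it.

If $S$ has full column rank, then (2) forces $M=I$. If also $\mathcal U=\varnothing$, equivalence means $\bar Q=Q$, and Definition 2 is topological identifiability in the sense of [1, Prop. 1].

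**Problem 1.** Characterize identifiability when $S$ has full column rank.

**Problem 2.** Determine how many inputs and outputs are needed when neither all nodes are measured nor all nodes are excited.

## 3. Conditions for identifiability under full measurement

The results of this section and the next are summarized below.

| Result | Setting | Condition |
|---|---|---|
| Thm. 1 | MIMO, full measurement, left invertible unknown nodes, every $Q$ | constant kernels |
| Thm. 2 | SISO, full measurement, a class of nodes with distinct zeros, almost all weights on a graph with self-loops | connectivity |
| Thm. 3 | SISO, $m,p\ge4$, almost all networks of high order | $mp>\lvert\mathcal U\rvert$ |

Let $Q_i,R_i,H_i$ be the $i$-th block rows of $Q,R,H$, and define $E_i$ by $w_i=E_iw$. Let $Y_i(z)$ be any rational matrix whose columns span $\ker H_i(z)$.

**Theorem 1.** *Suppose that $S$ has full column rank and that $G_i$ has full column rank for all $i\in\mathcal U$. The network (1) is identifiable if and only if*

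*(i) $\operatorname{cker}(G_i\otimes H^\top)=\{0\}$ for all $i\notin\mathcal U$, and*

*(ii) for all $i\in\mathcal U$ we have $\operatorname{rank}H_i=m_i$ and*
$$
\operatorname{cker}\,(HY_i)^\top=\operatorname{im}E_i^\top+Q_i^\top\ker R_i^\top. \tag{3}
$$

**Proof.** Since $S$ has full column rank, a candidate is indistinguishable if and only if it has the same $H$, that is,
$$
H_i=\bar G_i(\bar Q_iH+R_i)\quad\text{for all } i. \tag{4}
$$
It is equivalent if and only if $\bar Q_i=Q_i$ for $i\notin\mathcal U$ and, for $i\in\mathcal U$,
$$
\bar G_i(L_i+K_iG_i)=G_i,\quad \bar Q_i=L_iQ_i+K_iE_i,\quad L_iR_i=R_i \tag{5}
$$
with $L_i$ invertible. We can therefore treat each node separately. Put $\Delta=\bar Q_i-Q_i$, $V_i=Q_iH+R_i$ and $\bar V_i=V_i+\Delta H$. Note that $H_i=G_iV_i$.

For $i\notin\mathcal U$, equation (4) reads $G_i\Delta H=0$. Vectorization gives (i), as in [1].

Now let $i\in\mathcal U$. Then $H_i$ and $V_i$ have the same row space. The inclusion $\supseteq$ in (3) always holds, because $H_iY_i=0$ and $V_iY_i=0$.

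Assume (ii) and (4). The matrix $\bar V_i$ has $m_i$ rows and $\bar G_i\bar V_i=H_i$ has rank $m_i$. Hence $\bar V_iY_i=0$, and so $\Delta HY_i=0$. By (3), we can write $\Delta=(L_i-I)Q_i+K_iE_i$ with $L_iR_i=R_i$. This gives $\bar V_i=(L_i+K_iG_i)V_i$. Since $V_i$ has full row rank, (4) yields the first equation in (5), which can be written as
$$
(I-\bar G_iK_i)G_i=\bar G_iL_i.
$$
The left side has rank $m_i$, so $L_i$ is invertible and (5) holds.

Conversely, assume identifiability. If $\operatorname{rank}H_i<m_i$, then $\lambda V_i=0$ for a nonzero rational row $\lambda$. For large $k$, the strictly proper matrices $\bar G_i=G_i+z^{-k}e_1\lambda$ satisfy (4) with $\Delta=0$, and their McMillan degrees are unbounded. This is impossible, because (5) is a static feedback transformation and preserves the McMillan degree.

Finally, let $\delta\in\operatorname{cker}(HY_i)^\top$. Then $\delta^\top H=\varphi V_i$ for a rational row $\varphi$. Choose an entry $\varphi_j$ with the fastest growth at infinity, and a real $\varepsilon\neq0$ such that $1+\varepsilon\varphi_j$ does not vanish at infinity. Then $\varphi/(1+\varepsilon\varphi_j)$ is proper. Therefore
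$$
\Delta=\varepsilon e_j\delta^\top,\qquad
\bar G_i=G_i\Big(I-\frac{\varepsilon e_j\varphi}{1+\varepsilon\varphi_j}\Big)
$$
defines a candidate. It satisfies (4), since $\bar V_i=(I+\varepsilon e_j\varphi)V_i$. Row $j$ of the second equation in (5) now shows that $\delta$ belongs to the right side of (3). $\square$

**Remark 1.** The proof also gives a linear reconstruction method. Compute $H$ from $F$ and, for $i\in\mathcal U$, solve $(\bar Q_iH+R_i)Y_i=0$ for $\bar Q_i$. This equation contains no node dynamics. Under (ii), its solutions are the matrices $L_iQ_i+K_iE_i$ with $L_iR_i=R_i$, and almost every solution arises from an invertible $L_i$. The node dynamics then follow from (4).

For SISO nodes, Theorem 1 leads to a condition on the graph. We call $R$ a *selection matrix* if its columns are the vectors $e_k$ for $k$ in a nonempty set $\mathcal R$ of excited nodes. The same term applies to $S$ and a set $\mathcal S$ of measured nodes.

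**Theorem 2.** *Consider $N\ge2$ SISO nodes with $\mathcal U=\mathcal V$, $S=I$ and a selection matrix $R$. Suppose that each true $G_i$ has relative degree one and at least one finite zero, and that no two $G_i$ share a zero. Fix a directed graph with a self-loop at every node. The network is identifiable for almost all weights on this graph if and only if*

*(C) for every $k\in\mathcal V$, all other nodes can be reached from $\mathcal R\setminus\{k\}$ by paths that avoid $k$.*

*If (C) fails, the network is not identifiable for any weights.*

These assumptions concern only the true network. Candidates may have any graph and any dynamics.

**Proof.** Write $x_k=1/G_k$ and $P=\operatorname{diag}(x_k)-Q$, so that $H=P^{-1}R$.

Suppose that (C) fails for $k$, and let $\Sigma\ne\varnothing$ be the set of other nodes that cannot be reached. These nodes are not excited, and their in-neighbors lie in $\Sigma\cup\{k\}$. Thus $H_j$ is a rational multiple of $H_k$ for each $j\in\Sigma$. If the network were identifiable, (3) applied to $e_j$ would show that $k\notin\mathcal R$ and that $k$ has no in-neighbors except $j$ and itself. Then nothing enters $\Sigma\cup\{k\}$ and $H_k=0$, contrary to (ii).

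Now assume (C), and let the weights be generic over the field generated by the coefficients of the $G_k$. Every node is reachable from $\mathcal R$, so every $H_i$ is nonzero. Fix $i$ and suppose that $\delta^\top H=\varphi H_i$, with $\delta$ real and $\varphi$ rational. The vector $\lambda^\top=(\delta-\varphi e_i)^\top P^{-1}$ satisfies
$$
\lambda_k=0\ \ (k\in\mathcal R),\qquad x_k\lambda_k=\delta_k+\sum_j\lambda_jQ_{jk}\ \ (k\ne i). \tag{6}
$$

We first show that $\lambda$ is polynomial. Suppose it has a pole at $z_0\in\mathbb C$. Let $\mu$ be its leading Laurent coefficient, scaled so that one entry is $1$, and let $\Sigma\subseteq\mathcal V\setminus\mathcal R$ be the support of $\mu$. By (C) and the self-loops, $\Sigma$ has at least $|\Sigma|+2$ in-neighbors. For each in-neighbor $k\ne i$ such that $z_0$ is not a zero of $G_k$, (6) gives
$$
x_k(z_0)\mu_k=\sum_{j\in\Sigma}\mu_jQ_{jk}.
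$$
This expresses one weight in column $k$ rationally in terms of $z_0$, $\mu$ and the other weights in that column. If $z_0$ is not a zero of any $G_k$, at least $|\Sigma|+1$ weights are so expressed, while $(z_0,\mu)$ has transcendence degree at most $|\Sigma|$. Otherwise $z_0$ is algebraic, at least $|\Sigma|$ weights are so expressed, and the transcendence degree is at most $|\Sigma|-1$. Both cases contradict genericity.

Thus $\lambda$ is polynomial, and so is $x_k\lambda_k$ for $k\ne i$. Since $x_k$ has a finite pole, no $\lambda_k$ with $k\neq i$ is a nonzero constant. Solving the second set of equations in (6) gives
$$
\lambda_k=\lambda_i\tau_k+O(1/z)\qquad(k\neq i),
$$
where $\tau_k$ is the transfer function from an input at node $k$ to $v_i$ in the network with $w_i$ set to zero. By genericity, the relative degree of $\tau_k$ is the distance from $k$ to $i$.

Suppose that $d=\deg\lambda_i\ge1$. Then $i\notin\mathcal R$. If a node $k\in\mathcal R$ has distance at most $d$ to $i$, then $\lambda_k\ne0$, contrary to (6). Otherwise some node $k$ has distance exactly $d$ to $i$, and $\lambda_k$ is a nonzero constant, which we have excluded.

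Hence $\lambda_i$ is constant and all other $\lambda_k$ vanish. By (6), $\delta_k=-\lambda_iQ_{ik}$ for $k\ne i$, with $\lambda_i=0$ if $i\in\mathcal R$. This proves (3). $\square$

**Example 1.** In [1, Ex. 1], ten oscillators with
$$
G_i(z)=\frac{z-\cos\theta_i}{z^2-2z\cos\theta_i+1},\qquad\theta_i=(0.2+0.01i)\pi,
$$
form a bidirectional cycle with self-loops. With known oscillators and full measurement, one excited node suffices there. If the oscillators are unknown, Theorem 2 shows that one excited node never suffices, and that any two suffice for almost all weights.

## 4. Identifiability under partial excitation and measurement

We turn to Problem 2. Throughout this section all nodes are SISO and
$$
\operatorname{rank}R=m\ge4,\qquad\operatorname{rank}S=p\ge4. \tag{7}
$$
Fix orders $n_i\ge1$ for the true nodes, and write $G_i=a_i/b_i$ with $b_i$ monic of degree $n_i$ and $\deg a_i<n_i$. The phrase *almost every network* refers to Lebesgue measure on these coefficients and all $N^2$ entries of $Q$.

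**Theorem 3.** *Consider a SISO network (1) satisfying (7), and any set $\mathcal U\subseteq\mathcal V$.*

*(a) If $mp>|\mathcal U|$ and $n_i>N^2/2$ for all $i$, then almost every network is identifiable.*

*(b) Let $mp\le|\mathcal U|$. Suppose that $R$ and $S$ are selection matrices, or that the matrices $Se_ke_k^\top R$, $k\in\mathcal U$, span $\mathbb R^{p\times m}$. Then, for any orders, almost every network is not identifiable.*

When $mp\le|\mathcal U|$, the spanning condition holds for almost all $R$ and $S$, since rank-one matrices span $\mathbb R^{p\times m}$.

**Example 2.** Let all node dynamics be unknown, and suppose that the same ten nodes are excited and measured while all others are hidden. For $N=99$, almost every network with orders as in (a) is identifiable. For $N=100$, almost none is.

**Remark 2.** Near the threshold, the orders must grow with $N$. For $\mathcal U=\mathcal V$, an equivalence class has dimension at most $3N$. The transfer matrices of order at most $\sum_in_i$ depend on at most $(m+p)\sum_in_i$ parameters. Identifiability of almost every network therefore requires $(m+p)\sum_in_i\ge N^2-3N$. We do not claim that the bound $N^2/2$ is optimal.

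The proof of (a) studies the map $x\mapsto S(\operatorname{diag}x-Q)^{-1}R$. We show that, from a generic point, its value can be moved rationally along a line of rank one only by varying a single coordinate of $x$. This singles out the individual nodes, including the hidden ones. We need three lemmas. Let $\mathbb F$ be the field generated by the entries of $R$ and $S$.

### 4.1 Uniqueness of the diagonal

The first lemma is a nonsymmetric counterpart of the theorem of Bekker and ten Berge on generic uniqueness in factor analysis [11].

**Lemma 4.** *Let $mp>|\mathcal U|$ and let $P\in\mathbb C^{N\times N}$ be generic over $\mathbb F$. Let $\Theta$ be a complex diagonal matrix supported on $\mathcal U$. If $P+\Theta$ is invertible and $S(P+\Theta)^{-1}R=SP^{-1}R$, then $\Theta=0$.*

**Proof.** After transposing if necessary, assume $m\le p$. Put $A=SP^{-1}$ and $B=P^{-1}R$, and define $A',B'$ in the same way from $P+\Theta$. By genericity, any $p$ columns of $A$ are independent, any $m$ rows of $B$ are independent, and $SB=SB'$ has rank $m$.

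Suppose that $\Theta\neq0$. Then $\Theta B'\ne0$, since otherwise $B'=B$ and $B$ would have a zero row. But $A\Theta B'=SB-SB'=0$. Hence $\Theta$ has more than $p$ nonzero entries, and $\Theta B$ has full column rank.

By (F2), there is an $N^2$-dimensional complex space of derivations on which $\partial\mapsto\partial P$ is an isomorphism onto $\mathbb C^{N\times N}$. The condition $\partial\Theta=0$ defines a subspace of codimension at most $|\mathcal U|$. On this subspace, differentiating the hypothesis gives $A(\partial P)B=A'(\partial P)B'$. The linear map $E\mapsto AEB-A'EB'$ thus has rank less than $mp$. By trace duality, there is a nonzero $\Lambda\in\mathbb C^{m\times p}$ with
$$
B\Lambda A=B'\Lambda A'.
$$
Since $A$ and $A'$ have full row rank, $Bu=B'u'$ for some $u\ne0$ and some $u'$. Multiplication by $S$ gives $u=u'$. Then $PBu=Ru=(P+\Theta)Bu$, so $\Theta Bu=0$. This is a contradiction. $\square$

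### 4.2 Perturbations of rank one

The next two lemmas adapt the Noether–Fano method of birational geometry [12,13], which compares the vanishing of a Jacobian with the multiplicity of a base locus. We prove the required estimate directly.

At a point $a\in\mathbb C\cup\{\infty\}$, let $\pi=s-a$ or $\pi=1/s$ be the local parameter, and let $\operatorname{ord}$ denote the order of vanishing. The order of a matrix is the least order of its entries. The order of a differential $f\,ds$ is $\operatorname{ord}(f\,ds/d\pi)$. Summed over all points, the orders of a nonzero rational function give $0$, and those of a nonzero rational differential give $-2$.

Let $P(s)$ be a nonsingular $N\times N$ matrix over $\mathbb C(s)$ with diagonal entries $x_k(s)$ and constant off-diagonal entries. Let $\partial_1=d/ds$. Let $\partial_2,\dots,\partial_{N^2}$ be derivations of $\mathbb C$ that vanish on $\mathbb F$, acting on the coefficients of rational functions. Denote by $J(s)$ the determinant of the matrix with columns $\operatorname{vec}(\partial_rP)$, and define
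$$
\omega=\frac{J\,ds}{(\det P)^2}.
$$
At the point $a$, put
$$
\gamma_k=\max(0,-\operatorname{ord}x_k),\qquad\gamma=\sum_k\gamma_k,\qquad\nu(a)=\operatorname{ord}\det P+\gamma.
$$

**Lemma 5.** *Suppose that $J\ne0$ and that $SP^{-1}R$ has no pole at $a$. Then $\operatorname{ord}\omega\ge0$ at $a$, with equality only if $\nu(a)=0$.*

**Proof.** *Step 1: coordinates.* Number the nodes so that $\gamma_1\le\dots\le\gamma_N$, and let $n$ be the number of indices with $\gamma_k=0$. Partition $P$ into four blocks, with $P_{11}$ of size $n\times n$. Put $g=\operatorname{diag}(1/x_k)_{k>n}$ and $\beta=I_n\oplus g$.

Adjoin to $\mathbb C$ the entries of two $n\times n$ matrices $U,V$ of indeterminates, on which the $\partial_r$ vanish. Let $\mathcal O$ be the ring of functions in $\mathbb C(U,V)(s)$ without a pole at $a$. The matrices $gP_{22}$ and $P_{22}g$ equal $I$ modulo $\pi$. Hence
$$
\begin{aligned}
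Z&=U\big(P_{11}-P_{12}(gP_{22})^{-1}gP_{21}\big)V,\\
B&=U\begin{pmatrix}I&-P_{12}(gP_{22})^{-1}\end{pmatrix},\\
C&=\operatorname{col}\big(I,\,-(P_{22}g)^{-1}P_{21}\big)V
\end{aligned}
$$
have entries in $\mathcal O$. The Schur complement formulas give
$$
P^{-1}=(0\oplus P_{22}^{-1})+\beta CZ^{-1}B\beta,\qquad\operatorname{ord}\det Z=\nu, \tag{8}
$$
where $\nu=\nu(a)$. In particular, $\nu\ge0$.

Let $\mathcal D$ be the $\mathcal O$-module generated by the following $N^2+2n^2$ derivations: $\pi\,d/d\pi$, the derivations $\partial_r-(\partial_r\pi)\,d/d\pi$ for $r\ge2$, and the partial derivatives with respect to the entries of $U$ and $V$. Each $D\in\mathcal D$ preserves $\mathcal O$ and satisfies $D\pi\in\pi\mathcal O$. Therefore
$$
\operatorname{ord}Df\ge\operatorname{ord}f\quad\text{for all } f. \tag{9}
$$

Let $\zeta$ list the entries of $P,U,V$, with $x_k$ replaced by $1/x_k$ for $k>n$. Let $\iota$ be the order of the Jacobian determinant of $\zeta$ with respect to the generators of $\mathcal D$. Equivalently, $\iota$ is the colength of $\{D\zeta:D\in\mathcal D\}$ in $\mathcal O^{N^2+2n^2}$, that is, the length of the quotient. Since $D(1/x_k)=-Dx_k/x_k^2$, we have $\iota=\operatorname{ord}(J\,ds)+1+2\gamma$. Thus
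$$
\operatorname{ord}\omega=\iota-1-2\nu. \tag{10}
$$
All entries of $\pi\,d\zeta/d\pi$ are divisible by $\pi$, so $\iota\ge1$. This settles the case $\nu=0$. It remains to prove that $\iota\ge2\nu+2$ when $\nu\ge1$.

We may replace $\zeta$ by the list formed by the diagonal of $g$, the off-diagonal entries of $P_{22}$, and the entries of $Z,B,C$. Indeed, this change of coordinates and its inverse are rational, and their denominators are products of the units $\det U$, $\det V$ and $\det(gP_{22})$. The colength is therefore unchanged.

*Step 2: four input and output directions.* Take an echelon basis of $\operatorname{im}R$ over $\mathbb F$, and let $r_1,\dots,r_4$ be its first four vectors. Their first nonzero entries occur at positions $k_1<\dots<k_4$, so $k_j\le N-4+j$. Put $\tau_j=\gamma_{N-4+j}$. Then
$$
\gamma_{k_j}\le\tau_j,\qquad\tau_1+\dots+\tau_4\le\gamma.
$$
The vectors $\hat r_j=\beta r_j/\beta_{k_jk_j}$ lie in $\mathcal O^N$. They are in echelon form modulo $\pi$, and hence independent modulo $\pi$. Construct $\hat t_1,\dots,\hat t_4$ in the same way from $\operatorname{im}S^\top$, and put $b_j=B\hat r_j$ and $c_j=C^\top\hat t_j$. Neither $SP^{-1}R$ nor $P_{22}^{-1}$ has a pole, so (8) implies
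$$
\operatorname{ord}(c_j^\top Z^{-1}b_j)\ge-2\tau_j. \tag{11}
$$

*Step 3: the colength.* Consider the module of all tuples
$$
\big(Dg,\ DZ,\ (DB)\hat r_1,\ (DC)^\top\hat t_1,\ \dots,\ (DB)\hat r_4,\ (DC)^\top\hat t_4\big),\qquad D\in\mathcal D,
$$
where $Dg$ is regarded as a vector. By the independence modulo $\pi$, it is the image of the module in Step 1 under a surjective linear map of the ambient free modules. Its colength is therefore at most $\iota$. This colength is a sum with one term for each of the ten components. The term for a component is the colength of the set of values it takes when all preceding components vanish.

By (9), the component $Dg$ contributes at least $\gamma$.

Write $Z$ in Smith form as $Z_1\operatorname{diag}(\pi^{\varepsilon_i})Z_2$, with $Z_1,Z_2$ invertible over $\mathcal O$ and $\varepsilon:=\varepsilon_1\ge\dots\ge\varepsilon_n\ge0$. Then $\sum_i\varepsilon_i=\nu$ and $\varepsilon\ge1$. By the product rule and (9), entry $(i,l)$ of $Z_1^{-1}(DZ)Z_2^{-1}$ has order at least $\min(\varepsilon_i,\varepsilon_l)$. Hence $DZ$ contributes at least
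$$
\sum_i(2i-1)\varepsilon_i\ge2\nu-\varepsilon.
$$

For the remaining components we have $Dg=0$ and $DZ=0$. Then $D\hat r_j=D\hat t_j=0$, so these components are $Db_j$ and $Dc_j$. Since $\iota$ is finite, $b_j\neq0$. Let $h=\operatorname{ord}(Z^{-1}b_j)$. By (9),
$$
\operatorname{ord}(Z^{-1}Db_j)\ge h.
$$
Since $\operatorname{ord}Z^{-1}=-\varepsilon$, the component $Db_j$ contributes at least $h+\varepsilon$. If also $Db_j=0$, then (9) and (11) give
$$
\operatorname{ord}\big((Dc_j)^\top Z^{-1}b_j\big)\ge-2\tau_j,
$$
so $Dc_j$ contributes at least $-2\tau_j-h$. Together, these two components contribute at least $\max(0,\varepsilon-2\tau_j)$.

Adding all contributions, we obtain
$$
\iota\ge2\nu-\varepsilon+\sum_{j=1}^4\big(\tau_j+\max(0,\varepsilon-2\tau_j)\big)
\ge2\nu-\varepsilon+4\lceil\varepsilon/2\rceil\ge2\nu+2.
$$
By (10), the lemma follows. $\square$

In the next lemma, the degree of a rational function is its number of poles, counted with multiplicity and including infinity.

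**Lemma 6.** *Let $P(s)$ be a rational matrix with constant off-diagonal entries and no pole at $0$. Suppose that $P(0)$ is generic over $\mathbb F$, that $P'(0)\ne0$, and that*
$$
SP(s)^{-1}R=F_0+sF_1,\qquad\operatorname{rank}F_1\le1,
$$
*for constant matrices $F_0,F_1$. Then exactly one diagonal entry of $P$ is nonconstant, and it has degree one.*

**Proof.** Assume that $x_1'(0)\ne0$. By (F2), we can choose $\partial_2,\dots,\partial_{N^2}$ so that the matrices $\partial_rP(0)$ are the matrices $e_ke_l^\top$ with $(k,l)\ne(1,1)$. Then $J(0)=\pm x_1'(0)\neq0$. Lemma 5 applies at every finite point. If $F_1=0$, it also applies at infinity, which is impossible because the orders of $\omega$ sum to $-2$. Hence $F_1$ has rank one.

We treat the point at infinity by output feedback. Write $F_s=F_0+sF_1$, and let $\Gamma\in\mathbb Q^{m\times p}$. Every minor of $\operatorname{col}(I+\Gamma F_s,F_s)$ is affine in $s$, because the coefficient of $s$ in this matrix has rank one. In particular, $f=\det(I+\Gamma F_s)$ is affine. Its slope is a polynomial in $\Gamma$ with linear part $\operatorname{tr}(\Gamma F_1)$, so we can choose $\Gamma$ to make the slope nonzero.

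The matrix $\tilde P=P+R\Gamma S$ has the same Jacobian $J$, and
$$
\det\tilde P=f\det P,\qquad S\tilde P^{-1}R=F_s(I+\Gamma F_s)^{-1}.
$$
By Cramer's rule, the last matrix has no pole at infinity. Moreover, $\omega=f^2\tilde\omega$ and $\nu(\infty)=\tilde\nu(\infty)+1$. Lemma 5 applied to $\tilde P$ shows that $\omega$ has order at least $-2$ at infinity, with equality only if $\nu(\infty)=1$.

Since the orders of $\omega$ sum to $-2$, all these inequalities are equalities. Therefore $\sum_a\nu(a)=1$. By the definition of $\nu$, this sum equals $\sum_k\deg x_k$. $\square$

### 4.3 Sufficiency of the threshold

**Proof of Theorem 3(a).** Let $Q$ and the coefficients of the $G_i$ be jointly generic over $\mathbb F$. Let $(\bar G,\bar Q)$ be any indistinguishable candidate. Put $\mathbb F_1=\mathbb F(Q,\bar Q)$, $x(z)=(1/G_i(z))_{i\in\mathcal V}$, and
$$
\Phi(x)=S(\operatorname{diag}x-Q)^{-1}R,\qquad\bar\Phi(\bar x)=S(\operatorname{diag}\bar x-\bar Q)^{-1}R.
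$$

*Step 1: a generic frequency.* Choose $\ell=N^2+1$ distinct rational numbers $z_1,\dots,z_\ell$ at which $G,G^{-1},\bar G$ are finite and $I-GQ$, $I-\bar G\bar Q$ are invertible.

The first variation of $G_i=a_i/b_i$ is $(\dot a_ib_i-a_i\dot b_i)/b_i^2$. Since $a_i$ and $b_i$ are coprime, the numerator ranges over all polynomials of degree less than $2n_i$. As $2n_i\ge\ell$, interpolation and (F1) show that the $N\ell$ numbers $x_i(z_l)$ are generic over $\mathbb F(Q)$.

If no point $x(z_l)$ were generic over $\mathbb F_1$, counting transcendence degrees would give $N\ell\le N^2+\ell(N-1)$, which is false. Thus $x^*=x(z^*)$ is generic over $\mathbb F_1$ for some $z^*$ among the $z_l$.

*Step 2: a rational change of coordinates.* Let $\mathcal K=\mathcal V\setminus\mathcal U$. The matrix $\operatorname{diag}x^*-Q$ is generic over $\mathbb F$. By Lemma 4, any automorphism of $\mathbb C$ that fixes $\mathbb F_1$, $\Phi(x^*)$ and $x^*_{\mathcal K}$ also fixes $x^*$. By (F3),
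$$
x^*=\psi\big(\Phi(x^*),x^*_{\mathcal K}\big) \tag{12}
$$
for a rational map $\psi$ over $\mathbb F_1$ that is regular at this point.

Both arguments in (12) are rational over $\mathbb F_1$ in the $N$ numbers $\bar G_i(z^*)$. These numbers must therefore be generic over $\mathbb F_1$, and in particular nonzero. Define
$$
\bar x(z)=(1/\bar G_i(z))_{i\in\mathcal V},\qquad\bar x^*=\bar x(z^*),\qquad\chi(\bar x)=\psi\big(\bar\Phi(\bar x),\bar x_{\mathcal K}\big).
$$
Then $\chi(\bar x^*)=x^*$. By (F1), the Jacobian of $\chi$ at $\bar x^*$ is nonsingular, and
$$
\Phi\circ\chi=\bar\Phi,\qquad\chi_k(\bar x)=\bar x_k\quad(k\in\mathcal K). \tag{13}
$$
Also by (F1), (12) holds identically in place of $x^*$. Evaluating it at $x(z)$ for $z$ near $z^*$ gives the rational identity
$$
x(z)=\chi(\bar x(z)). \tag{14}
$$

*Step 3: the change acts on each node separately.* Let $\bar T=(\operatorname{diag}\bar x^*-\bar Q)^{-1}$. Fix $j$ and put
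$$
\xi(s)=\bar x^*-\frac{s}{1+s\bar T_{jj}}\,e_j.
$$
The Sherman–Morrison formula gives $\bar\Phi(\xi(s))=\bar\Phi(\bar x^*)+s\,S\bar Te_je_j^\top\bar TR$. By (13) and the nonsingularity of the Jacobian, Lemma 6 applies to $P(s)=\operatorname{diag}\chi(\xi(s))-Q$. Thus exactly one component of $\chi(\xi(s))$ is nonconstant, and it has degree one.

It follows that the Jacobian of $\chi$ at $\bar x^*$ has exactly one nonzero entry in each column, and hence in each row. By (F1), its other entries vanish identically. So there is a permutation $\sigma$ such that each $\chi_i$ is a real Möbius function of $\bar x_{\sigma(i)}$ alone.

By strict properness, $x_i(z)$ and $\bar x_{\sigma(i)}(z)$ tend to infinity with $z$. Equation (14) then shows that each Möbius function is affine. The relation $x=\chi(\bar x)$ therefore reads
$$
\bar x_{\sigma(i)}=\alpha_ix_i+\kappa_i,\qquad\alpha_i\ne0.
$$
For $i\in\mathcal K$, (13) gives $\sigma(i)=i$, $\alpha_i=1$ and $\kappa_i=0$.

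*Step 4: the weights.* Let $\Pi e_i=e_{\sigma(i)}$, $\alpha=\operatorname{diag}(\alpha_i)$ and $\kappa=\operatorname{diag}(\kappa_i)$. Define
$$
\tilde Q=\alpha^{-1}(\Pi^\top\bar Q\Pi-\kappa),\qquad\tilde R=\alpha^{-1}\Pi^\top R,\qquad\tilde S=S\Pi.
$$
Then (13) becomes
$$
\Phi(x)=\tilde S(\operatorname{diag}x-\tilde Q)^{-1}\tilde R. \tag{15}
$$
Put $T=(\operatorname{diag}x^*-Q)^{-1}$, $f_k=STe_k$ and $h_k^\top=e_k^\top TR$. Define $\tilde T,\tilde f_k,\tilde h_k$ likewise. At $x^*$,
$$
\frac{\partial\Phi}{\partial x_k}=-f_kh_k^\top,\qquad
\frac{\partial^2\Phi}{\partial x_k\partial x_l}=T_{kl}f_kh_l^\top+T_{lk}f_lh_k^\top.
$$
By genericity, the $h_k$ are nonzero and the $f_k$ are pairwise independent. Comparing first derivatives in (15) gives $\tilde f_k=f_k/d_k$ and $\tilde h_k=d_kh_k$ for real numbers $d_k\ne0$. Comparing second derivatives then gives $\tilde T_{kl}=d_kT_{kl}/d_l$. With $\Delta=\operatorname{diag}(d_k)$, we conclude that
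$$
\tilde Q=\Delta Q\Delta^{-1},\qquad\tilde R=\Delta R,\qquad\tilde S=S\Delta^{-1}.
$$
Hence $L=\Pi\alpha\Delta$, $K=\Pi\kappa\Delta$ and $M=\Pi\Delta$ satisfy all requirements of Definition 1. $\square$

### 4.4 Necessity of the threshold

**Proof of Theorem 3(b).** Let the true network be generic over $\mathbb F$. Then $Q$ has no zero entries. It is therefore enough to construct an indistinguishable candidate whose matrix $\bar Q$ has a zero off-diagonal entry.

Under the spanning condition, take $\bar Q=0$ and solve
$$
\sum_{k\in\mathcal U}\bar G_k\,Se_ke_k^\top R=F-\sum_{k\notin\mathcal U}G_k\,Se_ke_k^\top R.
$$
This linear system has constant coefficients and is surjective, so it has a strictly proper solution.

Now let $R,S$ be selection matrices, and put $\mathcal B=\mathcal R\cap\mathcal S$. Index the inputs and outputs by their nodes. Define $\xi_j=w_j$ for $j\in\mathcal B$ and $\xi_j=G_ju_j$ for $j\in\mathcal R\setminus\mathcal B$. Solving the equations of the nodes outside $\mathcal B$ gives $w=(R+O(1/z))\xi$. Thus $SQw=W\xi$ for a proper matrix $W$ with $W_{ij}(\infty)=Q_{ij}\ne0$, and
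$$
y_i=G_i\Big(\sum_{j\in\mathcal R}W_{ij}\xi_j+u_i\Big)\qquad(i\in\mathcal S),
$$
where $u_i=0$ for $i\notin\mathcal R$. These equations describe a network on $\mathcal R\cup\mathcal S$ with $mp$ dynamic links and transfer matrix $F$.

A nonconstant link can be realized by an edge of weight $W_{ij}(\infty)$, in parallel with a path through one unknown node outside $\mathcal R\cup\mathcal S$ with dynamics $W_{ij}-W_{ij}(\infty)$. Unused nodes are left disconnected. If $q=|\mathcal U\cap(\mathcal R\cup\mathcal S)|$, at least $mp-q$ nodes are available for this purpose. It remains to make $q$ links constant without changing $F$.

An unknown node in $\mathcal S\setminus\mathcal B$ can absorb a biproper factor from its row of $W$. An unknown node in $\mathcal R\setminus\mathcal B$ can do the same for its column. Call these rows and columns *free*. We distinguish two cases.

First suppose that some row or column is not free. Order the free ones so that each crosses a nonfree or an earlier one. Rescale each in turn to make the entry at that crossing constant. Later rescalings do not affect this entry. Next, for each unknown $k\in\mathcal B$, replace $G_k$ by $G_k/(1-G_kW_{kk})$ and $W_{kk}$ by $0$. In total, $q$ distinct links are now constant.

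Secondly, suppose that all rows and columns are free. Then $\mathcal B=\varnothing$, $q=m+p$, and each $F_{ij}=G_iW_{ij}G_j$ has relative degree two. Label the nodes so that $1,2\in\mathcal S$ and $3,4\in\mathcal R$. Put $\varphi_j=F_{2j}/F_{1j}$ and $c_j=\varphi_j(\infty)$. With $g_k=\lim_{z\to\infty}zG_k(z)$, we have
$$
W_{ij}=Q_{ij}+z^{-1}\sum_kQ_{ik}g_kQ_{kj}+O(z^{-2}).
$$
Consider $\varphi_3/\varphi_4=W_{23}W_{14}/(W_{13}W_{24})$. By genericity, its value at infinity differs from $1$. Its coefficient of $z^{-1}$ is nonzero, as the terms with $k=5$ show. Consequently
$$
\eta=\frac{\varphi_3-\varphi_4}{c_3-c_4}
$$
is biproper, and $\bar G_2=\varphi_3-c_3\eta$ has relative degree one. Define
$$
\bar G_1=\frac{\bar G_2}{\eta},\qquad\bar G_j=\frac{F_{1j}}{\bar G_1}\ \ (j\in\mathcal R),\qquad\bar G_i=\frac{F_{i3}}{\bar G_3}\ \ (i\in\mathcal S\setminus\{1,2\}).
$$
All of these have relative degree one. Take the proper links
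$$
\bar W_{1j}=1,\qquad\bar W_{2j}=\frac{\varphi_j-\bar G_2}{\eta},\qquad\bar W_{ij}=\frac{F_{ij}}{\bar G_i\bar G_j}\ \ (i\ne1,2),
$$
and add an edge of weight one from node $1$ to node $2$. Since $\bar G_2(\bar W_{2j}+\bar G_1)\bar G_j=F_{2j}$, the transfer matrix is still $F$. The links $\bar W_{1j}=1$, $\bar W_{23}=c_3$, $\bar W_{24}=c_4$ and $\bar W_{i3}=1$ for $i\neq1,2$ are constant, and there are $m+p$ of them.

In both cases, the candidate has no edges between nodes outside $\mathcal R\cup\mathcal S$. There are at least $mp-m-p\ge2$ such nodes, so the candidate is not equivalent to the true network. $\square$

## 5. Conclusions

We have studied identifiability of heterogeneous networks in which the graph and some or all node dynamics are unknown. Under full measurement, the constant kernel condition of [1] extends to an exact condition that allows any set of left invertible unknown nodes. Without full measurement, generic SISO networks of high order with $m,p\ge4$ are identifiable as soon as $mp>|\mathcal U|$. This threshold is exact for selection matrices and for almost all input and output matrices.

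Three questions are left open. Theorem 3 does not cover fewer than four inputs or outputs, since the last estimate in Lemma 5 uses four directions. There is a gap between the sufficient order bound $N^2/2$ and the necessary bound of Remark 2. Finally, Theorem 3 concerns almost all matrices $Q$, and it would be useful to have a version for a prescribed sparse graph, as Theorem 2 provides under full measurement.

## References

[1] H. J. van Waarde, P. Tesi and M. K. Camlibel. Topology identification of heterogeneous networks: Identifiability and reconstruction. *Automatica*, 123, 2021. arXiv:1909.11054.

[2] T. Zhou. Structure identifiability of an NDS with LFT parametrized subsystems. arXiv:2005.13429, 2020.

[3] T. Zhou and K. Yin. Global structure identifiability and reconstructibility of an NDS with descriptor subsystems. arXiv:2107.01124, 2021.

[4] J. Gill and J. S. Li. Output-equivalent linear dynamical systems and their implications for network identification. arXiv:2612.13989, 2026.

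[5] J. Gonçalves and S. Warnick. Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. *IEEE Transactions on Automatic Control*, 53(7), 2008.

[6] J. M. Hendrickx, M. Gevers and A. S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Transactions on Automatic Control*, 64(6), 2019.

[7] A. S. Bazanella, M. Gevers and J. M. Hendrickx. Network identification with partial excitation and measurement. *IEEE Conference on Decision and Control*, 2019.

[8] A. Hansson. Generic local identifiability does not imply generic global identifiability in linear dynamic networks. arXiv:2610.18228, 2026.

[9] E. M. M. Kivits and P. M. J. Van den Hof. Identifiability of diffusively coupled linear networks with partial instrumentation. *IFAC-PapersOnLine*, 56(2):2395–2400, 2023.

[10] S. Lang. *Algebra*, revised third edition. Springer, 2002.

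[11] P. A. Bekker and J. M. F. ten Berge. Generic global identification in factor analysis. *Linear Algebra and its Applications*, 264:255–263, 1997.

[12] V. A. Iskovskikh and Yu. I. Manin. Three-dimensional quartics and counterexamples to the Lüroth problem. *Mathematics of the USSR-Sbornik*, 15:141–166, 1971.

[13] J. Kollár, K. E. Smith and A. Corti. *Rational and Nearly Rational Varieties*. Cambridge University Press, 2004.
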